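\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\imunit}{\mathrm{i}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{A sampling proof of the rank bound for the translation kernel in rigid image alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of aligning two images by factorization of the translation kernel (FTK) is governed by the number $H$ of singular values of that kernel which exceed a tolerance $\epsilon$.
Rangan, Spivak, And\'en and Barnett proved that $H=\bigO((W+\log(1/\epsilon))^2)$, where $W$ is the largest shift measured in wavelengths.
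Their proof, and the shorter standard one by Taylor's theorem, both expand the kernel in a series and estimate the truncation error.
We give a proof with no approximate kernel and no error term: it applies Parseval's identity on a grid to a bandlimited function, before and after multiplication by a power of one fixed window.
For all $W>0$ and $0<\epsilon\le1$ it yields $H\le(2N-1)^2$, where $N=\lceil2\pi W\rceil+\lceil\log_2(2\pi/\epsilon)\rceil$.
A separate short argument recovers the original bound for each Bessel order, including its constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Reconstruction in electron cryomicroscopy requires a large number of images to be compared with templates over many rotations and sub-pixel shifts.
In the Fourier domain, a shift by $\vd$ multiplies an image by the \emph{translation kernel} $F(\vd,\vk)=\euler^{-\imunit\vd\cdot\vk}$.
The FTK method of Rangan, Spivak, And\'en and Barnett \cite{ftk} restricts this kernel to shifts $|\vd|\le D$ and frequencies $|\vk|\le K$, and keeps only the $H$ terms of its singular value decomposition (SVD) that exceed a tolerance $\epsilon$.
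The work per image pair is proportional to $H$.
The main theorem of \cite{ftk} states that
\begin{equation}
  H=\bigO\bigl((W+\log(1/\epsilon))^2\bigr), \qquad W:=DK/2\pi .
  \label{main}
\end{equation}
This paper gives a simpler proof of \eqref{main}.
We begin with the existing routes to it, which Table~\ref{table:proofs} compares with ours.

\paragraph{Special-function methods.}
The proof in \cite{ftk} splits $F$ into the Bessel kernels $J_\ell(\delta k)$.
It expands each of them in Chebyshev polynomials by identities of Wimp \cite{wimp}, bounds the coefficients by Siegel's inequality for Bessel functions, and adds the resulting ranks over $\ell$.
The same singular values are studied in the theory of time--frequency localization.
There Kulikov and Dam Larsen \cite{kdl} obtain, for large bandwidth, estimates much finer than \eqref{main}, by considerably longer arguments.

\paragraph{Taylor truncation.}
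The simplest earlier proof that we know is the standard one for oscillatory kernels; see Cand\`es, Demanet and Ying \cite{cdy}, and Azimifard \cite[\S7]{azimifard} for a recent general version.
With $c=DK$, it has five steps.
(i) Replace $F$ by its Taylor polynomial of degree $p-1$ in $\vd\cdot\vk$, and expand in monomials to see that this has rank at most $p(p+1)/2$.
(ii) Bound the remainder pointwise by $c^p/p!$.
(iii) Integrate over both disks to bound the Hilbert--Schmidt norm of the error, and hence its operator norm, by $\pi c^{p+1}/p!$.
(iv) Use $p!\ge(p/\euler)^p$ to show that this is at most $\epsilon$ once $p\ge\max(\euler^2c,\log(\pi c/\epsilon))$.
(v) Invoke the optimality of the truncated SVD among approximations of a given rank.

\paragraph{Our approach.}
We do not approximate the kernel.
We fix a bandlimited window $\phi$ that exceeds $2$ on the disk of shifts and has modulus at most $1$ outside a square.
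Suppose that a bandlimited function vanishes at the points of a fine grid that lie in this square.
Multiplication by $\phi$ then doubles the function on the disk but enlarges none of its samples, so by Parseval's identity it cannot increase the total energy.
Doing this $m$ times shows that the function was small on the disk, by a factor $2^{-m}$.
A dimension count finishes the proof.

There is thus no remainder to bound, no pointwise error to convert to an operator norm, and no factorial inequality to solve for a truncation order.
The only numerical input is the size of $\sin t/t$.
The argument also explains the form of \eqref{main}: each bit of accuracy adds one unit to the bandwidth $2\pi W$, and $H$ is at most the number of Nyquist samples that the total bandwidth requires in a fixed square.

The individual ingredients are classical.
Bounding eigenvalues by forcing samples to vanish goes back to Landau \cite{landau65,landau67}.
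Kulikov \cite{kulikov} has recently combined such a dimension count with Jensen's formula in one dimension.
Powers of $\sin t/t$ were used by Helms and Thomas \cite{helms} to accelerate the sampling series.
Olevskii and Ulanovskii \cite{ou} multiply by a bandlimited window before applying Landau's dimension bound.
What we add, and have not seen elsewhere, is the comparison \eqref{chain} below, which combines these devices without any tail estimate.

Section~\ref{sec:setup} fixes notation and recalls three textbook facts.
Section~\ref{sec:error} proves \eqref{main} and interprets the proof as a statement about interpolation.
Section~\ref{sec:ext}, which the main proof does not use, treats individual Bessel orders and volumes.
Section~\ref{sec:conc} concludes.

\begin{table}
\centering
\begin{tabular}{l|p{0.66\linewidth}}
Proof & Ingredients\\
\hline
Bessel expansion \cite{ftk} & Angular splitting; Wimp's identities; Siegel's inequality; tail sum; Hilbert--Schmidt bound; optimality of the SVD; sum over orders\\
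Taylor truncation & Expansion and monomial count; remainder formula; Hilbert--Schmidt bound; factorial estimate and its inversion; optimality of the SVD\\
This paper & Parseval's identity; convolution theorem; size of $\sin t/t$; dimension count\\
\hline
\end{tabular}
\caption{What three proofs of \eqref{main} use. The optimality of the SVD is itself proved by a dimension count, so that step is common to all three.}
\label{table:proofs}
\end{table}

\section{Problem setup and Fourier representation}
\label{sec:setup}

Let $\Omega_R\subset\Real^2$ be the closed disk of radius $R$ about the origin.
Functions are extended by zero outside their domains, and $\|\cdot\|$ is the norm of $L^2(\Real^2)$.
For compactly supported $f\in L^2(\Real^2)$ we write
\[
  \hat f(\vd):=\int_{\Real^2}F(\vd,\vk)f(\vk)\,d\vk , \qquad \vd\in\Real^2 .
\]
The translation kernel defines the compact operator
\[
  T:L^2(\Omega_K)\to L^2(\Omega_D), \qquad Tf:=\hat f\big|_{\Omega_D}.
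\]
Its \emph{$\epsilon$-rank} $H$ is the number of its singular values, with multiplicity, that are larger than $\epsilon$.
The substitution $(\vd,\vk)\mapsto(\vd/D,D\vk)$ preserves both $F$ and $d\vd\,d\vk$, and hence the singular values.
We therefore take $D=1$ and $K=2\pi W$ from now on.

We say that $g$ has \emph{bandwidth at most $N$} if $g=\hat u$ for some $u\in L^2([-N,N]^2)$.
We need the following standard facts.
\begin{enumerate}
\item[(a)] \emph{SVD.}
The right singular functions of $T$ with singular value above $\epsilon$ span a space $\mathcal V$ of dimension $H$, and $\|Tf\|>\epsilon\|f\|$ for all nonzero $f\in\mathcal V$.

\item[(b)] \emph{Parseval's identity,} for the Fourier transform and for Fourier series on $[-N,N]^2$.
If $g=\hat u$ has bandwidth at most $N$, then
\begin{equation}
  \|g\|^2=(2\pi)^2\|u\|^2=\frac{\pi^2}{N^2}\sum_{\vd\in\Lambda}|g(\vd)|^2 ,
  \qquad \Lambda:=\frac{\pi}{N}\Integer^2 .
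  \label{parseval}
\end{equation}

\item[(c)] \emph{The convolution theorem.}
Bandwidths add under multiplication, since $\hat u\hat v=\widehat{u*v}$.
\end{enumerate}

\section{Error analysis}
\label{sec:error}

\subsection{A bound on the $\epsilon$-rank}

\begin{thm}
\label{t:rank}
Let $W>0$ and $0<\epsilon\le1$, and put $m:=\lceil\log_2(2\pi/\epsilon)\rceil$ and $N:=\lceil2\pi W\rceil+m$.
Then the $\epsilon$-rank of the translation kernel satisfies
\[
  H\le(2N-1)^2 .
\]
In particular, $H=\bigO\bigl((W+\log(1/\epsilon))^2\bigr)$.
\end{thm}

\begin{proof}
The window
\[
  \phi(\vd):=\pi\,\frac{\sin\delta_1}{\delta_1}\,\frac{\sin\delta_2}{\delta_2}
\]
is the transform of the constant $\pi/4$ on $[-1,1]^2$, so it has bandwidth at most $1$.
On $\Omega_1$ we have $\phi\ge\pi\sin^2 1>2$.
Outside the square $(-\pi,\pi)^2$ we have $|\phi|\le1$, because $|\sin t/t|\le\min(1,1/|t|)$.

This square contains $(2N-1)^2$ points of $\Lambda$, which we call the \emph{nodes}.
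If $H>(2N-1)^2$, then $\hat f$ vanishes at all the nodes for some nonzero $f\in\mathcal V$.
It follows that $|\phi^m\hat f|\le|\hat f|$ at every point of $\Lambda$.
Both functions have bandwidth at most $N$ by (c), so \eqref{parseval} gives the middle inequality in
\begin{equation}
  2^m\|Tf\| \;\le\; \|\phi^m\hat f\| \;\le\; \|\hat f\| \;=\; 2\pi\|f\| .
  \label{chain}
\end{equation}
Hence $\|Tf\|\le\epsilon\|f\|$, which contradicts (a).
\end{proof}

\begin{remark}[Uniformity]
The implied constant is absolute over all $W>0$ and $0<\epsilon\le1$, even when $s:=W+\log(1/\epsilon)$ is small.
If $s\ge1/40$, then $N\le2\pi s+5\le(2\pi+200)s$.
If $s<1/40$, then the Cauchy--Schwarz inequality gives $\|Tf\|\le2\pi^2W\|f\|$, and $2\pi^2W<1/2<\epsilon$, so $H=0$.
Tolerances above $1$ are covered by the bound at $\epsilon=1$, since $H$ is non-increasing in $\epsilon$.
\end{remark}

\begin{remark}[Normalization]
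In \cite{ftk} the singular values of $F$ are identified with those of the kernels $J_\ell(\delta k)$, which are smaller by a factor $2\pi$.
That convention can only lower $H$, so Theorem~\ref{t:rank} holds under it as well.
\end{remark}

\subsection{Induced error of interpolation from the nodes}

The derivation of \eqref{chain} applies to any $f\in L^2(\Omega_K)$ whose transform vanishes at the nodes $\vd_\zeta$.
This has a consequence for the least-squares interpolation scheme of \cite[\S4.3]{ftk}.

Let $P$ be the orthogonal projection in $L^2(\Omega_K)$ onto the span of the complex conjugates $F(\vd_\zeta,\cdot)^*$.
For every $f$, the transform of $f-Pf$ vanishes at the nodes, and so
\[
  \|Tf-TPf\|\le\epsilon\|f-Pf\|\le\epsilon\|f\| .
\]
Let $\sum_\zeta Y_\zeta(\vd)F(\vd_\zeta,\cdot)$ be the least-squares fit to $F(\vd,\cdot)$ on $\Omega_K$.
Since $P$ is self-adjoint,
\[
  TPf(\vd)=\langle f,PF(\vd,\cdot)^*\rangle=\sum_\zeta Y_\zeta(\vd)\,\hat f(\vd_\zeta).
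\]
Least-squares interpolation from these $(2N-1)^2$ Cartesian nodes therefore has operator-norm error at most $\epsilon$, with no optimization of their positions.
This statement concerns exact arithmetic, and the nodes extend beyond the disk of shifts.

\section{Extensions}
\label{sec:ext}

\subsection{Individual Bessel orders}

The route taken in \cite{ftk} also gives a bound for each angular mode, which Theorem~\ref{t:rank} does not.
That bound can be recovered by placing all the forced zeros at the origin.
Pairing a zero of high order with Schwarz's lemma is a classical device; see Siegel \cite{siegel}.

\begin{lem}
\label{l:modal}
Let $W>0$, $\epsilon>0$ and $\ell\in\Integer$.
Let $H_\ell$ be the $\epsilon$-rank of the kernel $J_\ell(\delta k)$, acting from $L^2([0,K],k\,dk)$ to $L^2([0,1],\delta\,d\delta)$.
Then either $H_\ell=0$ or
\begin{equation}
  H_\ell<\pi\euler W+\tfrac12\log(\pi W/\epsilon)+1-|\ell|/2 .
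  \label{modal}
\end{equation}
\end{lem}

\begin{proof}
The entire function $J_\ell(z)$ satisfies $|J_\ell(z)|\le\euler^{|z|}$, and its power series contains only the powers $|\ell|,|\ell|+2,\dots$ \cite[\S\S10.2, 10.4, 10.14]{dlmf}.
Suppose $H_\ell\ge1$, and consider the span of the first $H_\ell$ right singular functions.
By imposing $H_\ell-1$ linear conditions, we find a unit vector $f$ in it for which the entire function
\[
  g(z):=\int_0^K J_\ell(zk)f(k)\,k\,dk
\]
vanishes at $0$ to order at least $p:=|\ell|+2H_\ell-2$.
The Cauchy--Schwarz inequality gives $|g|\le\euler^{\euler K}K/\sqrt2$ on the circle $|z|=\euler$.
The maximum principle, applied to $g(z)/z^p$, then gives $|g|\le\euler^{\euler K-p}K/\sqrt2$ on $[0,1]$.
Thus
\[
  \epsilon<\Bigl(\int_0^1|g(\delta)|^2\,\delta\,d\delta\Bigr)^{1/2}\le\frac K2\,\euler^{\euler K-p}.
\]
Taking logarithms and substituting $K=2\pi W$ gives \eqref{modal}.
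\end{proof}

To compare, set $a:=\pi\euler^2W$ and $b:=\log(2\pi W/\epsilon)+3/2$.
Lemma~1 of \cite{ftk} asserts that $H_\ell\le\max(0,\,a-|\ell|/2,\,b-|\ell|/2)$.
Since $\log2>1/2$, the right side of \eqref{modal} is less than $a/\euler+b/2-|\ell|/2$.
Since $a>0$, we also have $a/\euler+b/2<\max(a,b)$.
So Lemma~\ref{l:modal} implies that assertion for all values of the parameters.

\subsection{3D volumes}

Replace the two disks by balls in $\Real^3$, and again let $W>0$ and $0<\epsilon\le1$.
The window $\phi(\vd):=4\prod_{j=1}^3(\sin\delta_j)/\delta_j$ is at least $4\sin^3 1>2$ on the unit ball, and has modulus at most $1$ outside $(-4,4)^3$.
The constant $2\pi$ in \eqref{chain} becomes $(2\pi)^{3/2}$.
Counting the points of $(\pi/N)\Integer^3$ in this cube, the proof of Theorem~\ref{t:rank} gives
\[
  H\le(8N/\pi+1)^3, \qquad N:=\lceil2\pi W\rceil+\bigl\lceil\log_2\bigl((2\pi)^{3/2}/\epsilon\bigr)\bigr\rceil .
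\]

\section{Conclusion}
\label{sec:conc}

The rank bound behind FTK follows from counting grid points in a square, once the bandwidth has been raised by the number of bits of accuracy requested.
The proof covers all $W>0$ and $0<\epsilon\le1$, and its analytic content is the single line \eqref{chain}.
We have not optimized constants.
Like the theorem of \cite{ftk}, our bound does not capture the super-exponential decay of the singular values at fixed $W$, for which Taylor truncation or the estimates of \cite{kdl} should be used.

\end{document}
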